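# A Short Proof That Symmetric Training Sets and Symmetric Kernels Yield the Same Pairwise SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise Support Vector Machine can be made independent of the order of its two input examples by training on both orders of every pair or by symmetrizing the kernel. Brunner, Fischer, Luig, and Thies proved that both approaches give the same decision function up to the bias. We derive their theorem in full generality by adding two first order inequalities. The proof needs no multipliers, no duality theory, and no preliminary result on the symmetry or uniqueness of solutions. The symmetry and uniqueness results used in the original proof become corollaries.

**Keywords.** Pairwise Support Vector Machines, Symmetric Kernels, Symmetric Training Sets, Variational Inequalities

**Mathematics Subject Classification 2020:** 68T10, 90C20, 46E22

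# 1 Introduction

A pairwise Support Vector Machine (SVM) receives two examples and decides whether they come from a common class. Its answer should stay the same if the examples are swapped. To achieve this, one may include each training pair in both orders, or one may keep a single order and use a symmetrized kernel. The main theorem of Brunner et al. [2011, Theorem 11] says that arbitrary solutions of the two resulting dual problems define the same function.

The original proof has three ingredients. Firstly, it takes from SVM theory that all solutions of one dual problem define the same function [see Burges and Crisp, 1999]. Secondly, a lemma provides a symmetric solution of the larger problem. Thirdly, solutions are carried from each problem to the other, and the Karush-Kuhn-Tucker (KKT) systems are compared to show that the new points are optimal. The journal version [Brunner et al., 2012] compares objective values in the third step and retains the first two. Gnecco [2016] extends this approach to antisymmetric problems.

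Earlier, Hue and Vert [2010] had compared the two strategies in terms of their loss functions and kernels and found that they coincide for certain learning methods. Related equivalences for group actions are given by Pal et al. [2017] for maximum margin separation and by Li et al. [2019] for kernel regression. One can also argue in the primal: the optimal weight vector is unique, hence invariant under the swap, and the two primal problems agree on invariant vectors. To reach a statement about dual solutions, this route additionally needs the duality theorem for both SVMs.

Our proof uses none of these steps. We carry a solution of each problem to the other one, but only check that the new points are *feasible*. This gives two nonnegative directional derivatives, whose sum is minus the squared distance between the two weight vectors. Adding two variational inequalities is the classical way to prove uniqueness for a single problem [Kinderlehrer and Stampacchia, 1980, Chapter II], and the maps between the feasible sets are those of Brunner et al. [2011]. Our contribution is the observation that this addition, applied across the two problems, proves the whole theorem.

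Section 2 states the two training problems. The theorem is proved in Subsection 3.1, and Subsection 3.2 deduces the auxiliary results of the original proof from it. Section 4 concludes the paper.

# 2 Pairwise SVMs

Let examples $x_1,\dots,x_m\in\mathbb{R}^n$ be given. We denote a swap by a prime, so that $z':=(b,a)$ for a pair $z=(a,b)\in\mathbb{R}^n\times\mathbb{R}^n$ and $s':=(j,i)$ for an index $s=(i,j)$. Moreover, we write $z_s:=(x_i,x_j)$ and $[s]:=\{s,s'\}$. The set $[s]$ has one element if $i=j$ and two elements otherwise.

Let $I\subseteq\{1,\dots,m\}^2$ contain $s'$ whenever it contains $s$, and let the labels $y_s\in\{-1,+1\}$ satisfy $y_s=y_{s'}$ for all $s\in I$. Let $J\subseteq I$ be a largest subset that contains no two distinct indices $s$ and $s'$. Equivalently, $J$ contains exactly one element of $[s]$ for every $s\in I$. Thus, the sets $[s]$ with $s\in J$ form a partition of $I$.

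A *pairwise kernel* is a function $K(z,w)=\langle\Phi(z),\Phi(w)\rangle$, where $\Phi$ maps $\mathbb{R}^n\times\mathbb{R}^n$ into a real Hilbert space. As in Brunner et al. [2011], we assume

$$K(z,w)=K(z',w')\quad\text{for all pairs } z,w \tag{1}$$

and define

$$\hat K(z,w):=\tfrac12\bigl(K(z,w)+K(z',w)\bigr).$$

By (1), we also have $\hat K(z,w)=\frac12\bigl(K(z,w)+K(z,w')\bigr)$. Therefore,

$$\hat K(z,w)=\hat K(w,z)\quad\text{and}\quad \hat K(z,w)=\hat K(z,w'). \tag{2}$$

For $C>0$, the dual SVM with the symmetric training set is

$$\begin{aligned}
G(\alpha):={}&\frac12\sum_{s,t\in I}\alpha_s\alpha_t y_sy_tK(z_s,z_t)-\sum_{t\in I}\alpha_t\longrightarrow\min_\alpha\\
\text{s.t. }\;&0\le\alpha_t\le \frac{2C}{|[t]|}\quad\text{for all }t\in I,\qquad\sum_{t\in I}y_t\alpha_t=0.
\end{aligned}\tag{3}$$

Here, the upper bound is $2C$ for indices of the form $(i,i)$ and $C$ for all others. The dual SVM with the symmetric kernel is

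$$\begin{aligned}
\hat G(\beta):={}&\frac12\sum_{s,t\in J}\beta_s\beta_t y_sy_t\hat K(z_s,z_t)-\sum_{s\in J}\beta_s\longrightarrow\min_\beta\\
\text{s.t. }\;&0\le\beta_s\le 2C\quad\text{for all }s\in J,\qquad\sum_{s\in J}y_s\beta_s=0.
\end{aligned}\tag{4}$$

These are problems (10) and (11) of Brunner et al. [2011]. Their decision functions, without the bias, are

$$g_\alpha(w):=\sum_{t\in I}\alpha_ty_tK(z_t,w)\quad\text{and}\quad h_\beta(w):=\sum_{s\in J}\beta_sy_s\hat K(z_s,w).$$

By (2), every $h_\beta$ is *symmetric*, that is, $h_\beta(w)=h_\beta(w')$ for all $w$. Since the matrices of both quadratic forms are symmetric, differentiation gives

$$\frac{\partial G}{\partial\alpha_t}(\alpha)=y_tg_\alpha(z_t)-1\quad\text{and}\quad\frac{\partial\hat G}{\partial\beta_s}(\beta)=y_sh_\beta(z_s)-1. \tag{5}$$

# 3 Symmetric Training Sets and Symmetric Kernels

We need a single fact from optimization. If $u$ minimizes a differentiable function $Q$ on a convex set and $v$ belongs to this set, then $\nabla Q(u)^\top(v-u)\ge0$. Indeed, this number is the derivative at $\tau=0$ of $\tau\mapsto Q(u+\tau(v-u))$, and $\tau=0$ minimizes that function on $[0,1]$.

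## 3.1 Connecting the Two Approaches

**Theorem 1** (Brunner, Fischer, Luig, and Thies). *Let $K$ be a pairwise kernel satisfying* (1). *If $\alpha$ is any solution of* (3) *and $\beta$ is any solution of* (4), *then $g_\alpha=h_\beta$ on $\mathbb{R}^n\times\mathbb{R}^n$.*

*Proof.* On each set $[s]$, we split $\beta$ evenly and add up $\alpha$:

$$\bar\alpha_t:=\frac{\beta_s}{|[s]|}\quad\text{and}\quad\bar\beta_s:=\sum_{r\in[s]}\alpha_r\qquad\text{for } s\in J,\ t\in[s]. \tag{6}$$

These points respect the bounds in (3) and (4), respectively. They also satisfy the equality constraints, because the labels are constant on each $[s]$. Hence, they are feasible.

Since $\hat K(z_s,\cdot)$ is the mean of $K(z_t,\cdot)$ over $t\in[s]$, we have $h_\beta=g_{\bar\alpha}$. With $\delta:=\bar\alpha-\alpha$ and $e:=\sum_{t\in I}\delta_ty_t\Phi(z_t)$, this yields

$$h_\beta(w)-g_\alpha(w)=\langle e,\Phi(w)\rangle\quad\text{for all } w. \tag{7}$$

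By (5), the optimality of $\alpha$ and $\beta$ gives

$$0\le\nabla G(\alpha)^\top(\bar\alpha-\alpha)=\sum_{t\in I}\delta_t\bigl(y_tg_\alpha(z_t)-1\bigr), \tag{8a}$$

$$0\le\nabla\hat G(\beta)^\top(\bar\beta-\beta)=-\sum_{t\in I}\delta_t\bigl(y_th_\beta(z_t)-1\bigr). \tag{8b}$$

The equality in (8b) holds because $\bar\beta_s-\beta_s=-\sum_{t\in[s]}\delta_t$ and because $y_th_\beta(z_t)$ is constant on $[s]$ by the symmetry of $h_\beta$. Adding (8a) and (8b) and using (7), we obtain

$$0\le-\sum_{t\in I}\delta_ty_t\langle e,\Phi(z_t)\rangle=-\|e\|^2.$$

Thus, $e=0$, and (7) shows $g_\alpha=h_\beta$. □

**Remark 2.** *The kernel matrices may be singular, the solutions need not be unique, and $I$ may contain indices $(i,i)$. The positive semidefiniteness of $K$, on which the original proof relies as well, cannot be dropped. To see this, take $x_1=0$, $x_2=1$, $I=\{(1,1),(1,2),(2,1)\}$, $y_{11}=1$, $y_{12}=y_{21}=-1$, $C=1$, and the indefinite function*

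$$K((a,b),(c,d)):=|a-b|\,|c-d|-(a-b)(c-d),$$

*which satisfies* (1). *On the feasible set of* (3) *we have $G(\alpha)=2(1-\alpha_{12})(1-\alpha_{21})-2$, so $(\alpha_{11},\alpha_{12},\alpha_{21})=(1,1,0)$ is a solution. It gives $g_\alpha(0,1)=0$ and $g_\alpha(1,0)=-2$, whereas every $h_\beta$ is symmetric.*

## 3.2 Consequences for Pairwise Symmetry

We now recover Lemma 9 and Theorem 10 of Brunner et al. [2011], together with the correspondence between solutions that their proof provides.

**Corollary 3.** *Let $K$ be a pairwise kernel satisfying* (1).

*(a) All solutions of* (3) *and* (4) *define one and the same function, and this function is symmetric.*

*(b) If $\alpha$ solves* (3) *and $\beta$ solves* (4), *then the points $\bar\alpha$ and $\bar\beta$ from* (6) *solve* (3) *and* (4), *respectively. In particular,* (3) *has a solution $\bar\alpha$ with $\bar\alpha_t=\bar\alpha_{t'}$ for all $t\in I$.*

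*Proof.* Both feasible sets are compact and contain $0$, so both problems have solutions. Hence, (a) follows from Theorem 1 and the symmetry of $h_\beta$.

For (b), recall that $g_{\bar\alpha}=h_\beta=g_\alpha$. Furthermore, $y_t\hat K(z_t,w)$ is constant on each $[s]$, so that

$$h_{\bar\beta}(w)=\sum_{t\in I}\alpha_ty_t\hat K(z_t,w)=\tfrac12\bigl(g_\alpha(w)+g_\alpha(w')\bigr)=h_\beta(w).$$

By (5), this implies $\nabla G(\bar\alpha)=\nabla G(\alpha)$ and $\nabla\hat G(\bar\beta)=\nabla\hat G(\beta)$. The two nonnegative numbers in (8a) and (8b) have the sum $-\|e\|^2=0$, so both vanish. Every quadratic function $Q$ satisfies

$$Q(v)-Q(u)=\tfrac12\bigl(\nabla Q(u)+\nabla Q(v)\bigr)^\top(v-u).$$

Therefore, $G(\bar\alpha)=G(\alpha)$ and $\hat G(\bar\beta)=\hat G(\beta)$. □

**Remark 4.** *Suppose that the bias $\gamma$ is chosen, as usual, to minimize the weighted hinge loss. By Theorem 1 and the symmetry of $h_\beta$,*

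$$\sum_{t\in I}\frac{2C}{|[t]|}\max\bigl\{0,\,1-y_t(g_\alpha(z_t)+\gamma)\bigr\}=\sum_{s\in J}2C\max\bigl\{0,\,1-y_s(h_\beta(z_s)+\gamma)\bigr\}$$

*holds for all solutions $\alpha,\beta$ and all $\gamma\in\mathbb{R}$. Thus, the two approaches also have the same optimal biases.*

# 4 Final Remarks

We obtained the equivalence of symmetric training sets and symmetric kernels from one feasible direction in each dual problem. Apart from the bookkeeping in (6), the calculation is the standard one showing that two solutions of a single SVM have the same weight vector. The original proof takes that fact as given and then needs a symmetrization lemma and two verifications of optimality. Applied across the two problems, the calculation gives all of these results together.

# References

Carl Brunner, Andreas Fischer, Klaus Luig, and Thorsten Thies. Pairwise kernels, support vector machines, and the application to large scale problems. Technical Report MATH-NM-04-2011, Technische Universität Dresden, October 2011.

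Carl Brunner, Andreas Fischer, Klaus Luig, and Thorsten Thies. Pairwise support vector machines and their application to large scale problems. *Journal of Machine Learning Research*, 13:2279–2292, 2012.

Christopher J. C. Burges and David J. Crisp. Uniqueness of the SVM solution. In *Advances in Neural Information Processing Systems 12*, pages 223–229, 1999.

Giorgio Gnecco. Symmetric and antisymmetric properties of solutions to kernel-based machine learning problems. arXiv:1606.08501, 2016.

Martial Hue and Jean-Philippe Vert. On learning with kernels for unordered pairs. In *Proceedings of the 27th International Conference on Machine Learning*, 2010.

David Kinderlehrer and Guido Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, New York, 1980.

Zhiyuan Li, Ruosong Wang, Dingli Yu, Simon S. Du, Wei Hu, Ruslan Salakhutdinov, and Sanjeev Arora. Enhanced convolutional neural tangent kernels. arXiv:1911.00809, 2019.

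Dipan K. Pal, Ashwin A. Kannan, Gautam Arakalgud, and Marios Savvides. Max-margin invariant features from transformed unlabeled data. In *Advances in Neural Information Processing Systems 30*, 2017. arXiv:1710.08585.
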